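# How Many Riccati Poles Can a Pareto Efficient Control Cross?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regular indefinite linear quadratic cooperative differential game with constant coefficients and a finite horizon. A Pareto efficient control need not minimize any weighted sum of the costs. The Riccati solution that generates it then has poles inside the planning interval, and we ask how many poles can be unavoidable. With $n$ states the answer is at most $\frac32n(n+1)-1$, whatever the horizon and the numbers of inputs and players. If the control weight matrices of the $N\ge2$ players are proportional, the exact maximum is $\min\{N-2,\ n^2+n-1\}$ for $n\ge2$. For $n=1$ no poles are needed.

**Keywords:** Pareto Efficiency, Cooperative Differential Games, LQ theory, Conjugate Points.
**Jel-codes:** C61, C71, C73.

## 1 Introduction

This note deals with $N\ge2$ players who jointly choose an open-loop control for the system

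$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0\in\mathbb R^n.\tag{1}$$

Player $i$ wants to minimize

$$J_i(u):=\int_0^T\{x^TQ_ix+2x^TS_iu+u^TR_iu\}dt+x^T(T)Q_{iT}x(T).\tag{2}$$

Here $T<\infty$, all matrices are constant, and $Q_i$, $R_i$, $Q_{iT}$ are symmetric. The only definiteness assumption is that the *control weights* satisfy $R_i>0$. Controls are square integrable. A control $\hat u$ is *Pareto efficient* if no control lowers one of the costs without raising another. The division of $u$ among the players is immaterial, since one can always add inputs that do not affect the state and whose squares are charged to everybody.

For two players, Engwerda [7] showed that a Pareto efficient control satisfies the maximum principle conditions of some weighted sum $J_\alpha:=\sum\alpha_iJ_i$. For a scalar state and $x_0\ne0$ he showed that all efficient controls are found by keeping those $\alpha$ whose Riccati equation is solvable on $[0,T]$. He left non-scalar systems open, and the infinite horizon algorithm in [14] is again scalar. However, the solution of a Riccati equation with constant coefficients is meromorphic, so it can be followed beyond its escape time. We therefore ask *how many poles one must be prepared to cross in order to find every Pareto efficient control*.

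For a fixed $\alpha$ the number of poles may grow without bound with $T$ (see [1] for fixed end points). We show that Pareto efficiency limits the number needed in terms of the state dimension alone. For proportional control weights and $n\ge2$ the sharp limit is $n^2+n-1$. For arbitrary control weights it lies between this number and $\frac32n(n+1)-1$.

The closest results we know of count constraints rather than states. For static problems with two quadratic constraints, Yuan [15] and Peng and Yuan [13] obtain at a global minimizer a Lagrangian with at most one negative eigenvalue. See [6] for three quadratic forms, and [2], [3] for index conditions in general extremal problems. Our bound $N-2$ is of this static type, and for $N=2$ it is a version of the S-lemma. What we believe to be new is the bound in terms of $n$ and the games that attain it.

Section 2 proves the upper bounds. Section 3 shows that they are sharp for proportional control weights. Section 4 states what remains open.

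## 2 An Upper Bound for the General Case

Let $\mathcal A$ be the unit simplex in $\mathbb R^N$. For $\alpha\in\mathcal A$ let $Q,S,R,Q_T$ be the matrices of $J_\alpha$, and put

$$G:=\begin{bmatrix}A-BR^{-1}S^T&-BR^{-1}B^T\\-Q+SR^{-1}S^T&-(A-BR^{-1}S^T)^T\end{bmatrix},\qquad\begin{bmatrix}U(t)\\V(t)\end{bmatrix}:=e^{G(t-T)}\begin{bmatrix}I\\Q_T\end{bmatrix}.$$

Since $U$ is analytic and $U(T)=I$, the matrix $U(t)$ is singular at only finitely many $t\in[0,T]$. These points are the poles of the solution $K=VU^{-1}$ of

$$\dot K=-A^TK-KA+(KB+S)R^{-1}(B^TK+S^T)-Q,\quad K(T)=Q_T.$$

We count the interior poles with multiplicity:

$$\nu(\alpha):=\sum_{0<t<T}\dim\ker U(t).$$

We call $\alpha$ a *multiplier* of $\hat u$ if $\hat u$ is a stationary point of $J_\alpha$. By the usual adjoint equation this means that, for some $v\in\mathbb R^n$,

$$\hat x(t)=U(t)v,\qquad\hat u(t)=-R^{-1}(S^TU(t)+B^TV(t))v.\tag{3}$$

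Away from the poles, (3) is the feedback $\hat u=-R^{-1}(S^T+B^TK)\hat x$. The number of poles that $\hat u$ cannot avoid is

$$\nu(\hat u):=\min\{\nu(\alpha)\mid\alpha\text{ is a multiplier of }\hat u\}.$$

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $c,C$ are positive constants that may change from line to line. Let $\xi_h$ and $q_i(h)$ be the state and the $i$-th cost produced by the control $h$ from the initial state $0$, and let $q_\alpha:=\sum\alpha_iq_i$. The map $h\mapsto\xi_h$ is compact from $L^2$ to the continuous functions, so every $J_i$ is weakly sequentially lower semicontinuous. From $|\xi_h(T)|^2=2\langle\xi_h,\dot\xi_h\rangle$ we also get

$$q_i(h)\ge c\|h\|^2-C\|\xi_h\|^2.\tag{4}$$

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. The first lemma is the Morse index theorem (see [9]). We include a proof because no controllability is assumed.

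**Lemma 2.1** *The index of $q_\alpha$ equals $\nu(\alpha)$. In particular, $\nu(\hat u)=0$ if and only if $\hat u$ minimizes some $J_\alpha$, $\alpha\in\mathcal A$.*

**Proof.** In the inner product $\langle h,Rk\rangle$ the form $q_\alpha$ is represented by $I+\Lambda$, with $\Lambda$ compact and self-adjoint. Let $\chi_\tau$ be multiplication by the indicator of $[\tau,T]$, and let $\mu_j(\tau)$ be the $j$-th min-max value of $I+\chi_\tau\Lambda\chi_\tau$. Each $\mu_j$ is continuous and nondecreasing, and $\mu_j(T)=1$.

The kernel of this operator consists of the stationary controls on $[\tau,T]$ with $x(\tau)=0$. By (3) it has dimension $\dim\ker U(\tau)$. Hence no $\mu_j$ vanishes on an interval, and $\mu_j(0)<0$ if and only if $\mu_j$ has a (unique) zero in $(0,T)$. Counting these zeros gives the first claim. The second follows from $J_\alpha(\hat u+h)=J_\alpha(\hat u)+q_\alpha(h)$, which holds for every multiplier $\alpha$. □

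**Example 2.2** Let $T=1$, $\dot x_1=0$, $\dot x_2=u$, $x_0=(1,0)$ and

$$J_{1,2}=\int_0^1u^2dt-2x_2^2(1)\pm x_1(1)x_2(1),\qquad J_3=\int_0^1\{u^2+x_1x_2\}dt.$$

Suppose that all three costs are nonpositive. From $J_3\le0$ we get $|x_2(1)|\le\|u\|\le1/\sqrt3$. Since $\max\{J_1,J_2\}\ge|x_2(1)|-x_2^2(1)$, this forces $x_2(1)=0$, and then $u=0$. So $\hat u=0$ is Pareto efficient.

The gradient of $J_\alpha$ at $0$ is $\alpha_1-\alpha_2+\alpha_3(1-t)$, so the only multiplier is $(\frac12,\frac12,0)$. It gives $K_{22}(t)=1/(\frac12-t)$, and $\nu(\hat u)=1$. □

The next lemma is equivalent to a theorem of Kaplan and Yorke [10].

**Lemma 2.3** *Let $L:\mathbb R^d\to\mathbb R^d$ be linear and invertible, $d\ge1$, and let $P:\mathbb R^d\to\mathbb R^d$ be homogeneous quadratic. Then there is an $h\ne0$ with $P(h)=0$ or $Lh+P(h)=0$.*

**Proof.** Suppose not. Then $(1-\theta)Lh+\theta P(h)\ne0$ for $|h|=1$ and $\theta\in[0,1]$, because a zero with $0<\theta<1$ would give the solution $\theta h/(1-\theta)$. So $L/|L|$ and $P/|P|$ are homotopic self-maps of the unit sphere. For $d=1$ this is impossible, since the first is onto and the second is constant. For $d>1$ it is impossible since the first has degree $\pm1$, while the second is an even map and so has even degree. □

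**Theorem 2.4** *Let $r:=\operatorname{rank}B$ and $p:=\dim\operatorname{span}\{R_1,\dots,R_N\}$. Every Pareto efficient control $\hat u$ of (1,2) has a multiplier, and*

$$\nu(\hat u)\le N-2,\qquad\nu(\hat u)\le n(r+1)-1+\min\{p-1,\tfrac12r(r+1)\}.\tag{5}$$

*In particular $\nu(\hat u)\le\frac32n(n+1)-1$, and $\nu(\hat u)\le n^2+n-1$ if the $R_i$ are proportional.*

**Proof.** Multiplying the costs by positive constants changes neither efficiency nor $\nu(\hat u)$. So we may assume $\operatorname{tr}R_i=1$. The differences $R_i-R_j$ then span a space of dimension $p-1$.

*Step 1: selection of a multiplier.* We use a penalty argument, as is customary for degenerate problems [3]. Put $f_i(h):=J_i(\hat u+h)-J_i(\hat u)$, so that $\max_if_i(h)\ge0$ for all $h$. For $0<\epsilon\le1$ let

$$\Phi(h):=\epsilon^2\log\sum_ie^{f_i(h)/\epsilon^2}+\epsilon\|\xi_h\|^2.$$

If $\Phi(h)\le\Phi(0)$, then $\max_if_i(h)+\epsilon\|\xi_h\|^2\le\epsilon^2\log N$. By (4) such $h$ are bounded, uniformly in $\epsilon$. Hence $\Phi$ has a minimizer $h_\epsilon$. Let $\beta=\beta(\epsilon)\in\mathcal A$ be proportional to $(e^{f_i(h_\epsilon)/\epsilon^2})_i$, and let $u^*:=\hat u+h_\epsilon$, with state $x^*$. The first-order condition is

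$$J_\beta'(u^*)h+2\epsilon\langle\xi_{h_\epsilon},\xi_h\rangle=0\quad\text{for all }h.\tag{6}$$

Along a sequence $\epsilon\to0$ we have $\beta\to\alpha$ and $h_\epsilon\to h_0$ weakly, where $\xi_{h_0}=0$ and $f_i(h_0)\le0$ for all $i$. Since

$$f_i(h_0/2)=\tfrac12f_i(h_0)-\tfrac14\langle h_0,R_ih_0\rangle,$$

it follows that $h_0=0$. By (6), $\alpha$ is a multiplier of $\hat u$.

Put $q^\epsilon(h):=q_\beta(h)+\epsilon\|\xi_h\|^2$. If $q_\alpha$ is negative definite on a finite-dimensional subspace, then eventually so is $q^\epsilon$. By Lemma 2.1 it therefore suffices to bound the index of $q^\epsilon$ for fixed $\epsilon$.

*Step 2: a dimension inequality.* Put $g_i(h):=J_i(u^*+h)-J_i(u^*)$ and $D_i:=g_i-\sum_j\beta_jg_j$. By (6), the minimality of $h_\epsilon$ says that

$$q^\epsilon(h)+\epsilon^2\log\sum_i\beta_ie^{D_i(h)/\epsilon^2}\ge0\quad\text{for all }h.\tag{7}$$

Let $q^\epsilon$ be negative definite on a finite-dimensional subspace $\mathcal N\ne\{0\}$. We claim that

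$$\dim\mathcal N<\dim\operatorname{span}D(\mathcal N).\tag{8}$$

Write $D=L+P$, with $L$ linear and $P$ homogeneous quadratic. Both map $\mathcal N$ into $\operatorname{span}D(\mathcal N)$. For $0\ne h\in\mathcal N$ each of the following contradicts (7).

- If $Lh=0$, the logarithmic term at $\theta h$ is $O(\theta^4)$ as $\theta\to0$, because $\sum\beta_iP_i=0$.
- If $P(h)=0$, this term is $O(\theta)$ as $\theta\to\infty$.
- If $Lh+P(h)=0$, this term vanishes at $h$.

By the first case $L$ is injective on $\mathcal N$. If (8) failed, $L$ would be a bijection onto $\operatorname{span}D(\mathcal N)$, and Lemma 2.3 would produce one of the other two cases. This proves (8). Since $\sum\beta_iD_i=0$, the first bound in (5) follows.

*Step 3: counting second moments.* If $r=0$ then $q^\epsilon\ge0$, so let $r\ge1$. Let $S,R$ now belong to $J_\beta$. Put $F:=-R^{-1}S^T$, and let the $r$ columns of $\Gamma$ span the $R$-orthogonal complement of $\ker B$. Taking $h$ with values in $\ker B$ in (6) shows that $u^*-Fx^*$ has values in $\operatorname{Im}\Gamma$.

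The integrand of $q^\epsilon(h)$ is $(h-F\xi_h)^TR(h-F\xi_h)$ plus a form in $\xi_h$. So subtracting from $h$ the $\ker B$ component of $h-F\xi_h$ is a linear operation that preserves $\xi_h$ and does not increase $q^\epsilon$. Apply it to a negative definite subspace of dimension $k$, and then impose $\xi_h(T)=0$. This gives a negative definite subspace $\mathcal N$ with $\dim\mathcal N\ge k-n$. For $h\in\mathcal N$ the control $u=u^*+h$ and its state satisfy

$$u=Fx+\Gamma w,\qquad\dot x=\tilde Ax+\tilde Bw,\qquad x(0)=x_0,\quad x(T)=x^*(T),$$

where $w(t)\in\mathbb R^r$, $\tilde A:=A+BF$ and $\tilde B:=B\Gamma$.

Let $\mathcal C$ be the controllable subspace. The above representation persists if $F$ is replaced by $F+\Gamma F'$. By pole placement we may therefore assume that no eigenvalue of $\tilde A|_{\mathcal C}$ is the negative of an eigenvalue of $\tilde A$.

We now express the costs through second moments (see e.g. [4]). Let $X,Y,Z$ be the changes in $\int xx^T$, $\int xw^T$, $\int ww^T$ when $u^*$ is replaced by $u$. Integrating $\frac d{dt}xx^T$ gives

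$$\tilde AX+X\tilde A^T+\tilde BY^T+Y\tilde B^T=0.\tag{9}$$

Since $x-x^*$ has values in $\mathcal C$, we have, with respect to $\mathcal C\oplus\mathcal C^\perp$,

$$\tilde A=\begin{bmatrix}A_1&A_2\\0&A_3\end{bmatrix},\qquad X=\begin{bmatrix}X_1&X_2\\X_2^T&0\end{bmatrix}.$$

For any $X$ of this shape, (9) with $Y=0$ gives $A_1X_2+X_2A_3^T=0$, so $X_2=0$. It then gives $A_1X_1+X_1A_1^T=0$, so $X_1=0$. Hence the pairs $(X,Y)$ lie in a linear space of dimension at most $nr$.

Each $D_i(h)$ is a linear function of $(X,Y,Z)$, in which $Z$ enters only through $\operatorname{tr}(\Gamma^T(R_i-R)\Gamma Z)$. Therefore

$$\dim\operatorname{span}D(\mathcal N)\le nr+\min\{p-1,\tfrac12r(r+1)\}.$$

By (8), $k-n$ is smaller than the right-hand side. This is also true if $\mathcal N=\{0\}$. The second bound in (5) follows. □

For a scalar state the bound improves to zero. This extends the weighted-sum conclusion of [7, Theorem 3.6] to any number of players. The proof adapts the convexity inequality for gradients [11, Theorem 7.8].

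**Theorem 2.5** *If $n=1$, then $\nu(\hat u)=0$ for every Pareto efficient control of (1,2).*

**Proof.** By symmetry let $x_0\ge0$. Given two trajectories $(x,u)$, $(x',u')$ and $\theta\in(0,1)$, put

$$\bar x:=(\theta x^2+(1-\theta)x'^2)^{1/2},\qquad\bar u:=(\theta xu+(1-\theta)x'u')/\bar x,$$

with $\bar u:=0$ where $\bar x=0$. The function $\bar x$ is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. So $(\bar x,\bar u)$ satisfies (1). By Cauchy–Schwarz, $\bar u^TR_i\bar u\le\theta u^TR_iu+(1-\theta)u'^TR_iu'$. The other terms of (2) are averaged exactly.

Thus $\{(J_i(u))_i\mid u\in L^2\}+\mathbb R^N_+$ is convex. Separating it from the set of vectors strictly below $(J_i(\hat u))_i$ shows that $\hat u$ minimizes some $J_\alpha$. □

Both proofs use only that no control strictly lowers all costs. By density, both theorems therefore also apply to controls that are efficient among piecewise continuous ones.

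**Remark 2.6** Constant coefficients are essential for the second bound in (5). Take the system of Example 2.2 with $T=\pi$ and an integer $k\ge1$. Let

$$J=\int_0^\pi\{u^2-k^2x_2^2\}dt,\qquad F_j=\int_0^\pi x_1x_2\sin((j-\tfrac12)t)\,dt.$$

Consider the costs $J+F_j$ $(j\le k)$, $J-\sum_{j\le k}F_j$ and $\|u\|^2+\epsilon F_{k+1}$. If all are nonpositive, then $\|u\|\le C\epsilon$, $J\le0$ and $|F_j|\le k|J|\le C\|u\|^2$ for $j\le k$. Expanding $x_2$ in the functions $\sin((j-\frac12)t)$ gives

$$0\ge J\ge c\|u\|^2-C\sum_{j\le k}F_j^2\ge(c-C\epsilon^2)\|u\|^2.$$

So $\hat u=0$ is Pareto efficient for small $\epsilon>0$. Its only multiplier gives $J_\alpha=J$, which has index $k$, although $n=2$. □

## 3 The Case of Proportional Control Weights

In this section we construct games with a common control weight that attain the bounds. Players whose costs differ by large multiples of quadratic functionals act like equality constraints on those functionals. Orthogonality constraints then push successive state components to higher frequencies, as in Fan's minimum principle [8] and Brockett's problem [5]. Each component but the last gains one further pole by behaving like a local, non-global minimizer on a sphere (cf. [12]). The last component rules out the sign changes that would otherwise improve on it.

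Let $n\ge2$, $T=\pi$, $\dot x=u$ and $x=(y_1,\dots,y_{n-1},z)$. We regard costs as quadratic forms in $x\in H^1(0,\pi)$. Put $\|f\|_1^2:=\|f\|^2+\|\dot f\|^2$ and

$$\omega_k:=2k-1,\qquad\phi_k:=\sin\omega_kt,\qquad\psi_k:=\cos\omega_kt,\qquad W_\mu(f):=\|\dot f\|^2-\mu^2\|f\|^2.$$

The functions $\phi_1,\psi_1,\phi_2,\psi_2,\dots$ are orthogonal on $[0,\pi]$, with squared norm $\pi/2$. Integration by parts gives

$$W_{\omega_k}(f+\tau\phi_k)=W_{\omega_k}(f)\quad\text{for }f\in H_0^1,\ \tau\in\mathbb R.\tag{10}$$

**Lemma 3.1** *Let $0\le\mu\le\omega_k$. There are $c,C>0$ such that*

$$W_\mu(f)\ge c\|f\|_1^2-C\sum_{j<k}(\langle f,\phi_j\rangle^2+\langle f,\psi_j\rangle^2)$$

*for all $f\in H_0^1$, where in the case $\mu=\omega_k$ we also require $f\perp\phi_k$.*

**Proof.** Extend $f$ by $f(t+\pi)=-f(t)$ and write $f=\sum(a_j\phi_j+a_j'\psi_j)$. Then

$$W_\mu(f)=\frac\pi2\sum_j(\omega_j^2-\mu^2)(a_j^2+a_j'^2),$$

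which settles the case $\mu<\omega_k$. If $\mu=\omega_k$, then $a_k=0$, and it remains to control $a_k'$. From $\sum a_j'=f(0)=0$ and Cauchy–Schwarz we get $a_k'^2\le C\sum_{j\ne k}\omega_j^2a_j'^2$. □

From now on $k$ ranges over $1,\dots,n-1$, and $\phi:=(\phi_1,\dots,\phi_{n-1})$. Let $E^0(y)$ be the vector of the $(n-1)^2$ numbers $\langle y_j,y_k\rangle$ $(j\le k)$ and $\langle\dot y_j,y_k\rangle$ $(j<k)$.

**Lemma 3.2** *There are $\rho,c,C>0$ such that $W(\eta):=\sum_k\rho^kW_{\omega_k}(\eta_k)$ satisfies*

$$W(\eta)\ge c\|\eta\|_1^2-C|E^0(\phi+\eta)-E^0(\phi)|^2$$

*for all $\eta\in H_0^1$ with $\|\phi_k+\eta_k\|\le2$ and $\langle\phi_k+\eta_k,\phi_k\rangle\ge0$ for every $k$.*

**Proof.** Put $e:=|E^0(\phi+\eta)-E^0(\phi)|$. For $j<k$ the change in $\langle y_j,y_k\rangle$ is $\langle\phi_j,\eta_k\rangle+\langle\eta_j,\phi_k+\eta_k\rangle$, and similarly for $\langle\dot y_j,y_k\rangle$. So both $|\langle\phi_j,\eta_k\rangle|$ and $|\langle\psi_j,\eta_k\rangle|$ are at most $e+2\|\eta_j\|_1$.

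Write $\eta_k=\tau\phi_k+f$ with $f\perp\phi_k$. Then $\tau\ge-1$, $\|f\|\le2$ and $|\frac\pi2\tau(2+\tau)+\|f\|^2|\le e$. Hence $|\tau|\le e+2\|f\|$. Now (10) and Lemma 3.1 yield

$$W_{\omega_k}(\eta_k)\ge c\|\eta_k\|_1^2-C\sum_{j<k}\|\eta_j\|_1^2-Ce^2,$$

with constants depending only on $n$. Multiply by $\rho^k$, sum over $k$, and take $\rho$ small. □

Fix this $\rho$. Choose $l\in\{1,\dots,n\}$ and $\mathcal I\subset\{1,\dots,n-1\}$. Put

$$\omega:=2l-\tfrac54,\qquad b_k:=\frac{\omega^2-\omega_k^2}{\omega_k},\qquad\kappa_k:=\begin{cases}-1,&k\in\mathcal I,\\ \phantom{-}1,&k\notin\mathcal I.\end{cases}$$

For $\gamma,\delta>0$ define

$$J(x):=\frac1\delta W(y)+W_\omega(z)+2\sum_kb_k\langle\dot y_k,z\rangle-\gamma\|y\|^2+\frac1{\delta^2}\sum_k\kappa_ky_k^2(\pi).\tag{11}$$

Let $E_1,\dots,E_d$, where $d=(n-1)^2+2l+|\mathcal I|$, be the following functionals:

- **(a)** the components of $E^0(y)$;
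- **(b)** $\langle y_j,z\rangle$ and $\langle\dot y_j,z\rangle$ for $j<l$;
- **(c)** $z^2(\pi)$, and $y_k(\pi)z(\pi)$ for $k\in\mathcal I$;
- **(d)** $\|z\|^2-2\langle z,\sum_k\dot y_k/\omega_k\rangle$.

The game has $N=d+1$ players, with costs

$$J_i:=J+\delta^{-6}E_i\quad(i\le d),\qquad J_N:=J-\delta^{-6}\sum_{i\le d}E_i.\tag{12}$$

These costs have the form (2). No $E_i$ contains a term quadratic in $u$, so all players have the same positive definite control weight.

For $\epsilon>0$ let $\hat x=(\hat y,\hat z)$ solve

$$\ddot y_k+\omega_k^2y_k=-\delta\rho^{-k}(b_k\dot z+\gamma y_k),\qquad\ddot z+\omega^2z=\sum_kb_k\dot y_k,$$

$$z(\pi)=1-n+\epsilon,\quad\dot z(\pi)=0,\quad y_k(\pi)=\kappa_k(\delta\rho^k\omega_k-\delta^2b_kz(\pi)),\quad\dot y_k(\pi)=-\omega_k.$$

Take $x_0:=\hat x(0)$ and $\hat u:=\dot{\hat x}$. The differential equations are the Euler–Lagrange equations of $J$, and the terminal data satisfy its natural boundary conditions. Hence

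$$J(\hat x+\xi)=J(\hat x)+J(\xi)\quad\text{whenever }\xi(0)=0.\tag{13}$$

The equations and data are smooth in $\delta$ at $\delta=0$. So for fixed $\gamma$ we have, in $C^1[0,\pi]$ and uniformly in $\epsilon\le1$,

$$\hat y=\phi+O(\delta),\qquad\hat z=\sum_k\psi_k+\epsilon\cos(\omega(\pi-t))+O(\delta).\tag{14}$$

We write variations as $\xi=(\eta,\zeta)$.

**Lemma 3.3** *There is a $\gamma$ such that, for all small $\delta$, the index of $J$ on $\{\xi\mid\xi(0)=0\}$ is at least $d-1$.*

**Proof.** Take $\zeta\in\operatorname{span}\{\sin((j-\frac12)t)\mid1\le j\le2l-1\}$ and

$$\eta_k=\sqrt\delta f_k+\tau_k\phi_k+\delta\theta_kt/\pi,$$

where $f_k\in\operatorname{span}\{\sin jt\mid1\le j\le2k-2\}$ and $\theta_k=0$ for $k\notin\mathcal I$. The number of parameters is $(2l-1)+(n-1)^2+|\mathcal I|=d-1$. As $\delta\to0$, $J(\xi)$ converges to the form

$$\sum_k\rho^kW_{\omega_k}(f_k)+W_\omega(\zeta)-|\theta|^2+2\sum_k\tau_k\omega_k(b_k\langle\psi_k,\zeta\rangle-\rho^k\theta_k)-\frac{\gamma\pi}2|\tau|^2.$$

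Since $2k-2<\omega_k$ and $2l-\frac32<\omega$, this form is negative definite on $\{\tau=0\}$. It is therefore negative definite in all parameters if $\gamma$ is large. This persists for small $\delta$. □

Fix this $\gamma$. The constants below do not depend on $\delta$ or $\epsilon$.

**Lemma 3.4** *There is a $\delta_0>0$ such that $\hat u$ is Pareto efficient for (12) whenever $0<\delta,\epsilon<\delta_0$.*

**Proof.** Suppose not. Then along a sequence $(\delta,\epsilon)\to0$ there are $x=\hat x+\xi$ with $\xi(0)=0$, $\xi\ne0$ and $J_i(x)\le J_i(\hat x)$ for all $i$. Put $\Delta_i:=E_i(x)-E_i(\hat x)$. By (13),

$$J(\xi)+\delta^{-6}\Delta_i\le0\quad(i\le d),\qquad J(\xi)-\delta^{-6}\sum_i\Delta_i\le0.$$

Adding these inequalities gives $J(\xi)\le0$. They then also give $|\Delta_i|\le d\,\delta^6|J(\xi)|$. By (11), the inequality $J(\xi)\le0$ implies

$$\frac1\delta W(\eta)+W_\omega(\zeta)+\frac{|\eta(\pi)|^2}{\delta^2}\le C\|\eta\|_1\|\xi\|+\frac2{\delta^2}\sum_{k\in\mathcal I}\eta_k^2(\pi).\tag{15}$$

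*Step 1: $x$ is bounded.* Using $|\eta(\pi)|^2\le2\|\eta\|\|\dot\eta\|$ in (11) we find

$$0\ge J(\xi)\ge c\delta^{-1}\|\dot\eta\|^2-C\delta^{-3}\|\eta\|^2-C\|\zeta\|^2.$$

Hence

$$|\Delta|\le C\delta^3\|\xi\|^2,\qquad\|\dot\eta\|^2\le C\delta^{-2}\|\eta\|^2+C\delta\|\zeta\|^2.\tag{16}$$

The functionals (a) and (d) give

$$\|\eta\|^2\le C(1+|\Delta|),\qquad\|\zeta\|^2\le C(1+|\Delta|+\|\dot\eta\|^2).\tag{17}$$

Together, (16) and (17) yield $\|\xi\|^2\le C\delta^{-2}+C\delta\|\xi\|^2$. So $\|\xi\|^2=O(\delta^{-2})$, $\Delta=O(\delta)$ and $\|\eta\|=O(1)$.

By (c), $|z(\pi)|\to n-1$, and $\eta_k(\pi)=O(\delta)$ for $k\in\mathcal I$. The last term of (15) is thus bounded. Now (15) and (17) give

$$c\delta^{-1}\|\dot\eta\|^2+\delta^{-2}|\eta(\pi)|^2\le C\delta^{-1}+C\|\dot\eta\|^2.$$

So $\|\eta\|_1$ and $\|\zeta\|$ are bounded and $\eta(\pi)\to0$. In particular the right-hand side of (15) is bounded.

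*Step 2: $\xi$ tends to zero.* Put $a:=\delta+|\eta(\pi)|$. The boundary values of $y$ are $O(a)$. Subtracting an affine function gives $\tilde y\in H_0^1$ with $\|\tilde y-y\|_1=O(a)$. Choose signs $\sigma_k$, constant along a subsequence, with $\sigma_k\langle\tilde y_k,\phi_k\rangle\ge0$, and put $\sigma\tilde y:=(\sigma_k\tilde y_k)_k$.

The entries of $E^0(\phi)$ with $j<k$ vanish. So $E^0(\sigma\tilde y)=E^0(\phi)+O(a)$, and eventually $\|\tilde y_k\|\le2$. By (10) and Lemma 3.2,

$$W(\eta)=W(\sigma\tilde y-\phi)+O(a)\ge c\|\sigma\tilde y-\phi\|_1^2-Ca.$$

Substitution into (15) gives

$$\frac c\delta\|\sigma\tilde y-\phi\|_1^2+\|\dot\zeta\|^2\le C+C\frac{|\eta(\pi)|}\delta-\frac{|\eta(\pi)|^2}{\delta^2}\le C.$$

Thus $y_k\to\sigma_k\phi_k$ in $H^1$ and, along a subsequence, $z\to z^*$ uniformly. Passing to the limit in (d) and using (14), we obtain

$$\|z^*\|^2-2\Big\langle z^*,\sum_k\sigma_k\psi_k\Big\rangle=-\Big\|\sum_k\psi_k\Big\|^2=-\Big\|\sum_k\sigma_k\psi_k\Big\|^2.$$

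So $z^*=\sum_k\sigma_k\psi_k$. But $z^*(0)=\lim\hat z(0)=n-1$, which forces $\sigma_k=1$ for all $k$. Hence $\eta\to0$ in $H^1$ and $\zeta\to0$ uniformly.

*Step 3: $\xi$ is zero.* Now $z(\pi)$ and $\hat z(\pi)$ both tend to $1-n\ne0$. So (c) and (16) give

$$|\zeta(\pi)|+\sum_{k\in\mathcal I}|\eta_k(\pi)|\le C|\Delta|\le C\delta^3\|\xi\|.\tag{18}$$

Let $\tilde\eta:=\eta-\eta(\pi)t/\pi\in H_0^1$. By (14) and (18),

$$E^0(\phi+\tilde\eta)-E^0(\phi)=E^0(\hat y+\eta)-E^0(\hat y)+O(\delta\|\eta\|_1+|\eta(\pi)|)=O(\delta\|\xi\|_1+|\eta(\pi)|).$$

Since $\tilde\eta\to0$, Lemma 3.2 applies to it. Returning from $\tilde\eta$ to $\eta$ we get

$$W(\eta)\ge c\|\eta\|_1^2-C\delta^2\|\xi\|_1^2-C|\eta(\pi)|^2.\tag{19}$$

The change in $\langle y_j,z\rangle$ is $\langle\hat y_j,\zeta\rangle+\langle\eta_j,z\rangle$, and similarly for $\langle\dot y_j,z\rangle$. So (b) gives

$$|\langle\phi_j,\zeta\rangle|+|\langle\psi_j,\zeta\rangle|\le C(\|\eta\|_1+\delta\|\xi\|_1),\quad j<l.$$

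Since $\omega<\omega_l$, Lemma 3.1 applies to $\zeta-\zeta(\pi)t/\pi$. With (18) it yields

$$W_\omega(\zeta)\ge c\|\zeta\|_1^2-C\|\eta\|_1^2-C\delta^2\|\xi\|_1^2.\tag{20}$$

Insert (18–20) into (15). The term $\delta^{-2}|\eta(\pi)|^2$ absorbs $C\delta^{-1}|\eta(\pi)|^2$, and we are left with

$$\frac c\delta\|\eta\|_1^2+c\|\zeta\|_1^2\le C\|\eta\|_1\|\xi\|_1+C\delta\|\xi\|_1^2\le\frac c{2\delta}\|\eta\|_1^2+C\delta\|\xi\|_1^2.$$

For small $\delta$ this forces $\xi=0$, a contradiction. □

**Lemma 3.5** *Fix $\epsilon\in(0,1)$. For all small $\delta$, the only multiplier of $\hat u$ is $\alpha=(\frac1N,\dots,\frac1N)$, for which $J_\alpha=J$.*

**Proof.** By (12) and (13), $\alpha$ is a multiplier if and only if $\hat x$ is stationary for $\sum_i\mu_iE_i$, where $\mu_i:=\alpha_i-\alpha_N$. We show that this forces $\mu=0$.

The integral part of this functional is $\int_0^\pi\{x^TMx+\dot x^T\Omega x\}dt$, with $M$ symmetric and $\Omega$ strictly upper triangular. Its Euler–Lagrange equation is

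$$2M\hat x+(\Omega^T-\Omega)\dot{\hat x}=0.$$

At $\delta=0$ the $2n$ components of $(\hat x,\dot{\hat x})$ are linearly independent functions, by (14) and because $\omega$ is not an integer. They remain so for small $\delta$. Hence $M=\Omega=0$.

The coefficient of (d) is $M_{nn}$, so it vanishes, and then so do those of (a) and (b). What is left is a linear combination of the functionals (c). As $\hat z(\pi)\ne0$, their gradients at $\hat x(\pi)$ are linearly independent. So $\mu=0$. □

**Theorem 3.6** *Let $n\ge2$ and $N\ge2$. Consider all games (1,2) with $n$ states, $N$ players and proportional control weights. The largest value of $\nu(\hat u)$ over their Pareto efficient controls is*

$$\min\{N-2,\ n^2+n-1\}.$$

**Proof.** The upper bound is Theorem 2.4. For the lower bound, fix $0<\epsilon<\min\{\delta_0,1\}$ and take $\delta$ small. By Lemmas 2.1 and 3.3–3.5, the game (12) has $d+1$ players and a Pareto efficient control with $\nu(\hat u)\ge d-1$.

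As $l$ and $\mathcal I$ vary, $d-1$ takes every integer value from $(n-1)^2+1$ to $n^2+n-1$. A game of smaller dimension can be enlarged by constant states that enter no cost. Using the dimensions $2,\dots,n$, we obtain $j$ unavoidable poles with $j+2$ players for every $2\le j\le n^2+n-1$. Example 2.2 covers $j=1$, and $j=0$ is trivial. For $N>n^2+n+1$ we duplicate a player, which changes neither efficiency nor $\nu(\hat u)$. □

Combining Theorems 2.4 and 3.6 gives the following.

**Corollary 3.7** *Let $n\ge2$ and allow arbitrary control weights $R_i>0$. If $2\le N\le n^2+n+1$, the largest value of $\nu(\hat u)$ is $N-2$. For larger $N$ it lies between $n^2+n-1$ and $\frac32n(n+1)-1$.* □

## 4 Concluding Remarks

The scalar algorithm of [7] discards a weight vector at the first pole of its Riccati solution. Discarding at the first interior pole is safe for all games with $n$ states and $N\ge2$ players if and only if $n=1$ or $N=2$. In general one may discard $\alpha$ once the number of poles exceeds a bound in (5). Every Pareto efficient control is then still among the controls (3) of the remaining $\alpha$, although not all of these need be efficient. For planar systems with proportional control weights, five poles may have to be crossed, which takes at least seven players, and a sixth is never needed.

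Two questions remain open. For non-proportional control weights, $n\ge2$ and $N>n^2+n+1$, we determined the order $n^2$ of the maximum but not its value. We also do not know whether the bound $n(r+1)-1$ for proportional control weights is attained when $1\le r<n$.

## References

[1] Agrachev A., Rizzi L. and Silveira P., 2015, On conjugate times of LQ optimal control problems, *Journal of Dynamical and Control Systems*, vol.21, pp.625-641.

[2] Agrachev A.A. and Sarychev A.V., 1996, Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Annales de l'Institut Henri Poincaré, Analyse non linéaire*, vol.13, pp.635-690.

[3] Arutyunov A.V., 2000, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht.

[4] Bamieh B., 2024, Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: finite-horizon case, arXiv:2401.01422.

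[5] Brockett R.W., 1982, Control theory and singular Riemannian geometry, in: *New Directions in Applied Mathematics*, Springer, New York, pp.11-27.

[6] Chen X. and Yuan Y., 1999, A note on quadratic forms, *Mathematical Programming*, vol.86, pp.187-197.

[7] Engwerda J.C., 2007, Necessary and sufficient conditions for solving cooperative differential games, CentER Discussion Paper 2007-42, Tilburg University. See also *SIAM Journal on Control and Optimization*, 2010, vol.48, pp.3859-3881.

[8] Fan K., 1949, On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proceedings of the National Academy of Sciences USA*, vol.35, pp.652-655.

[9] Hestenes M.R., 1951, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, *Pacific Journal of Mathematics*, vol.1, pp.525-581.

[10] Kaplan J.L. and Yorke J.A., 1979, Nonassociative, real algebras and quadratic differential equations, *Nonlinear Analysis*, vol.3, pp.49-51.

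[11] Lieb E.H. and Loss M., 2001, *Analysis*, second edition, American Mathematical Society, Providence.

[12] Martínez J.M., 1994, Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM Journal on Optimization*, vol.4, pp.159-176.

[13] Peng J.-M. and Yuan Y., 1997, Optimality conditions for the minimization of a quadratic with two quadratic constraints, *SIAM Journal on Optimization*, vol.7, pp.579-594.

[14] Reddy P.V. and Engwerda J.C., 2013, Pareto optimality in infinite horizon linear quadratic differential games, *Automatica*, vol.49, pp.1705-1714.

[15] Yuan Y., 1990, On a subproblem of trust region algorithms for constrained optimization, *Mathematical Programming*, vol.47, pp.53-63.
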